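\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\allowdisplaybreaks
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{From Letters to Letters:\\
  Causal Invertible Coding between Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We ask when two stationary sources of letters are spellings of one
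  stationary source of words under causal invertible codes.
  Equivalently, we ask when their one-sided shifts have isomorphic
  first return maps. We answer this question for all nondeterministic,
  irreducible, positive recurrent Markov chains on countable
  alphabets. A causal translation exists if and only if the numbers of
  periodic orbits through a fixed letter, counted by probability,
  differ by an amount that is summable against that probability. In
  that case a greedy algorithm yields a translation by dictionaries
  with independent words. For memoryless sources of finite entropy,
  the greedy dictionaries have the least mean word length among
  dictionaries that never parse a sequence in two ways. For finite
  alphabets, the criterion reduces to equality of a group, a vector,
  and a matrix. If the groups agree, then the attainable moments of
  the word length of order at least one are exactly those of order
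  below $k/2$, where $k$ is the order of contact of two analytic
  functions. Consequently, some pairs of memoryless sources have
  causal translations, but none that uses a separator.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

Imagine one text written down in two different scripts. A stationary
model of its words then induces two stationary models of letters, one
for each script. Which pairs of models arise in this way? If we are
given two Markov chains over unrelated alphabets, can we tell whether
they spell the same language? If they do, can we recover a bilingual
dictionary, and how long must its words be?

A formal setting for these questions was provided by D\k{e}bowski
\cite{Debowski24}. His self-avoiding codes map sequences of words to
sequences of letters, and his normalized transport carries stationary
ergodic measures along such codes in both directions. At the end of
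that work, he proposed to study compositions of one self-avoiding code
with the inverse of another. He also suspected that a self-avoiding
code has to contain separators or similar synchronizing signals. We
take up both subjects and call these compositions translations.

If the codes are unrestricted, translatability is Kakutani equivalence
\cite{Kakutani43}, and all Markov chains of positive finite entropy
fall into one class \cite{ORW82}. The codes supplied by that theory
may look arbitrarily far ahead, however. The basic examples of
\cite{Debowski24} do not: the end of a word is recognized as soon as
it is read, and the letters read so far carry the same information as
the words completed so far. We call such codes causal. They may depend
on the entire past in any measurable way.

Related classification problems have been studied mainly for codes
that preserve the time scale. One-sided finite Markov chains were
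classified up to isomorphism in \cite{AMT97}. For isomorphisms with
bounded anticipation or finite expected coding length, the known
invariants include the variance of information, the beta function, and
groups generated by probabilities of cycles
\cite{FellgettParry75,Tuncel81,Krieger83,ParrySchmidt84,Schmidt84}.
Harvey and Peres \cite{HarveyPeres11} linked the variance of
information with moments of the coding length. They also built
examples whose tails improve as two generating functions agree to a
higher order. We know of no earlier classification that allows a
causal change of the time scale.

Our main result is such a classification for Markov chains on
countable alphabets. Let $\pi_j(\gamma)$ be the number of periodic
orbits of chain $j$ that contain a fixed letter and have probability
$e^{-\gamma}$ per period. We show that a causal translation exists if
and only if
\begin{align}
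  \label{Criterion}
  \sum_\gamma e^{-\gamma}\abs{\pi_1(\gamma)-\pi_2(\gamma)}<\infty .
\end{align}
Thus a question about arbitrary measurable codes is decided by a
countable set of sequences of measure zero. Moreover, context never
helps with existence. Whenever there is a causal translation, there is
one that replaces independent words by fixed strings.

The construction uses Lazard elimination, a classical tool in the
theory of circular codes \cite{BPR10}. Its closest precedent is due to
Boyle, Buzzi, and G\'omez \cite[Section 6]{BBG06}, who deleted
periodic orbits to match unweighted loop shifts whose orbit counts
agree up to an exponentially smaller error. The necessity of
(\ref{Criterion}) rests on a division in a Wiener algebra, in the
spirit of the renewal theorem of \cite{EFP49}.

We fix the notation in Section \ref{secPreliminaries} and define
translations in Section \ref{secCodes}. The classification is proved
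in Section \ref{secClassification}. Section \ref{secShortest} finds
the shortest dictionaries for memoryless sources of finite entropy.
Section \ref{secFinite} evaluates the criterion for finite alphabets
and determines the attainable moments of the word length. Section
\ref{secSeparators} shows that separators are sometimes impossible,
and Section \ref{secProblems} lists some remaining questions.

\section{Preliminaries}
\label{secPreliminaries}

Alphabets are countable and logarithms are natural. The shift on
two-sided sequences is denoted by $T$, and $y_{\le0}$ is the past of a
sequence $y$. A \emph{source} is the stationary measure $P$ on $\Y^\Z$
of an irreducible, positive recurrent Markov chain that is not a
deterministic cycle. It is \emph{finite} if $\Y$ is finite, and
\emph{memoryless} if its letters are independent. For its transition
matrix $p$ and a string $w=y_1\ldots y_n$, we write
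$p(w|y_0):=\prod_{i=1}^np(y_{i-1},y_i)$.

Fix a base letter $a$. A \emph{loop} is a string $w$ that ends with
$a$ and has $p(w|a)>0$. Its \emph{information} is
$\iota(w):=-\log p(w|a)$. An \emph{excursion} is a loop in which $a$
occurs only once. Given $Y_0=a$, the text is a concatenation of i.i.d.\
excursions of finite mean length. Let $\xi$ be the information of a
random excursion. There are at least two excursions and their
probabilities sum to one. Hence $\xi$ is bounded away from zero, and
only finitely many loops have information below a given bound.

For a finite source, $\xi$ has an exponential moment. By splitting a
path into simple cycles, we also find a constant $c$ such that
\begin{align}
  \label{Comparable}
  c^{-1}\abs{w}-c\le-\log p(w|b)\le c\abs{w}
  \quad\text{whenever } p(w|b)>0 .
\end{align}

A periodic orbit with the shortest period $y_1\ldots y_n$ has
probability $p(y_1\ldots y_n|y_n)$ per period. Its information is
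minus the logarithm of this number, provided that the number is
positive. Let $\pi(\gamma)$ count the periodic orbits that contain $a$
and have information $\gamma$. Let $\Gamma\subset\R$ be the additive
group generated by the informations of loops. It is also generated by
the informations of all periodic orbits, so it does not depend on $a$.

We use series $f=\sum_{\gamma\ge0}f_\gamma z^\gamma$ with real
exponents and submultiplicative norms
\begin{align}
  \norm{f}_\alpha:=\sum_\gamma\abs{f_\gamma}(1+\gamma)^{\alpha-1},
  \quad\alpha\ge1 .
\end{align}
Series with finitely many terms below each bound can also be
manipulated formally. Put $F:=\E z^\xi$. Periodic orbits through $a$
are the primitive cyclic words over the alphabet of excursions. Hence
the factorization into Lyndon words \cite{BPR10} yields
\begin{align}
  \label{Product}
  1-F=\prod_\gamma\left(1-e^{-\gamma}z^\gamma\right)^{\pi(\gamma)} .
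\end{align}
The exponents in such a product are determined recursively by its
value. For a memoryless source, we may use single letters in place of
excursions. Then every string is a loop and $\pi$ counts all periodic
orbits.

For two sources, we index these objects by $j\in\{1,2\}$ and define
\begin{align}
  \Delta_\alpha
  &:=\sum_\gamma(1+\gamma)^{\alpha-1}e^{-\gamma}
    \abs{\pi_1(\gamma)-\pi_2(\gamma)},
  \\
  D&:=\log(1-F_1)-\log(1-F_2).
\end{align}
An exponent $\alpha\ge1$ is \emph{admissible} if $\alpha=1$ or both
sources are finite.

\begin{proposition}
  \label{propSeries}
  Let $\alpha$ be admissible. Finiteness of $\Delta_\alpha$ does not
  depend on the base letters. For finite or memoryless sources, it is
  also unaffected by counting all periodic orbits. Moreover,
  $\Delta_\alpha<\infty$ if and only if $\norm{D}_\alpha<\infty$.
\end{proposition}
\begin{proof}
  Let $F'$ be the part of $F$ due to excursions that avoid a letter
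  $b\neq a$. Then $F'(1)<1$. By (\ref{Product}) for $F'$, the orbits
  that contain $a$ and avoid $b$ have total probability at most
  $-\log(1-F'(1))$. For a finite source, $F'(e^\epsilon)<1$ for a
  small $\epsilon>0$, so the sum stays finite with an extra factor
  $e^{\epsilon\gamma}$. For a memoryless source, the same argument
  applies to the letters other than $a$. This gives the first two
  claims.

  Next, (\ref{Product}) at $z=e^{-\lambda}$ shows that
  $\sum_\gamma\pi(\gamma)e^{-(1+\lambda)\gamma}<\infty$ for every
  $\lambda>0$. Hence in
  \begin{align}
    -\log(1-F)=\sum_\gamma\pi(\gamma)\sum_{n\ge1}
    \frac{e^{-n\gamma}z^{n\gamma}}{n}
  \end{align}
  the terms with $n\ge2$ have a finite norm $\norm{\cdot}_\alpha$. The
  last claim follows.
\end{proof}

We also need a form of Wald's identity.

\begin{proposition}
  \label{propWald}
  Let $\tau\ge1$ be a finite, possibly randomized, stopping time for a
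  sequence of i.i.d.\ excursions with informations $\xi^{(i)}$. Let
  $U$ be the concatenation of the first $\tau$ excursions. Put
  $S_i:=\xi^{(1)}+\dots+\xi^{(i)}$ and
  $m:=\E\sum_{i=0}^{\tau-1}z^{S_i}$. Then
  \begin{align}
    \label{Wald}
    1-\E z^{\iota(U)}=(1-F)\,m .
  \end{align}
  If $\alpha=1$ or the source is finite, then $\norm{m}_\alpha<\infty$
  if and only if $\E\abs{U}^\alpha<\infty$.
\end{proposition}
\begin{proof}
  We have $1-z^{S_\tau}=\sum_{i<\tau}z^{S_i}(1-z^{\xi^{(i+1)}})$, and
  $\xi^{(i+1)}$ is independent of the pair
  $(S_i,\mathbf{1}\{\tau>i\})$. This gives (\ref{Wald}). Further,
  $\norm{m}_1=\E\tau$, and $\E\abs{U}$ equals $\E\tau$ times the mean
  length of an excursion. For a finite source, we combine
  (\ref{Comparable}) with
  $\norm{m}_\alpha\le\E\tau(1+S_\tau)^{\alpha-1}$ and
  \begin{align}
    \E S_\tau^\alpha
    \le\alpha\,\E\sum_{i<\tau}(1+S_i)^{\alpha-1}(1+\xi^{(i+1)})^\alpha
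    =\alpha\norm{m}_\alpha\E(1+\xi)^\alpha .
  \end{align}
\end{proof}

\section{Translations}
\label{secCodes}

We recall the construction of \cite{Debowski24} in an equivalent
form. Let $\Omega_X\subset\X^\Z$ be shift-invariant. A measurable
injection $g:\Omega_X\to\Y^\Z$ is \emph{self-avoiding} if
$g(Tx)=T^{L(x)}g(x)$, where $L(x)<\infty$ is the first return time of
$g(x)$ to $B:=g(\Omega_X)$. Let $X$ have a stationary ergodic law
$P_X$ on $\Omega_X$ with $\E L<\infty$. The \emph{normalized
  transport} of $P_X$ is the measure
\begin{align}
  \label{Transport}
  P(A):=\frac{1}{\E L}\,\E\sum_{l=0}^{L-1}\mathbf{1}\{T^lg(X)\in A\}.
\end{align}
By \cite[Theorem 1]{Debowski24}, measure $P$ is stationary ergodic,
$P(B)=1/\E L$, and $g(X)$ has law $P(\cdot|B)$. We call a position $i$
a \emph{cut} of $y$ if $T^iy\in B$. The string
$W:=g(X)_1\ldots g(X)_L$ is the \emph{spelling} of the first word.

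\begin{definition}[translation]
  A translation between sources $P_1$ and $P_2$ consists of a
  stationary ergodic measure $P_X$ and self-avoiding codes $g_1,g_2$
  with $\E L_j<\infty$, such that $P_j$ is the normalized transport of
  $P_X$ by $g_j$.
\end{definition}

\begin{definition}[causal translation]
  A translation is causal if, for $j=1,2$ and up to null sets, the
  event $B_j$ is determined by the past of source $j$, and the pasts
  $X_{\le0}$ and $g_j(X)_{\le0}$ determine each other.
\end{definition}

This notion has a meaning that does not mention words. Let $\sigma$ be
the one-sided shift that erases the last letter of a past. A causal
translation identifies $B_1$ and $B_2$, viewed as sets of pasts with
their conditional measures, and conjugates the first return maps of
$\sigma$. Conversely, such a conjugacy lifts to the natural
extensions. Taking as words the blocks between cuts of the first
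source, we obtain a causal translation. So two sources are causally
translatable exactly when their one-sided shifts have isomorphic first
return maps. Time reversal preserves $\pi$, so our criterion applies
equally to the usual shifts on futures.

The simplest codes spell each word regardless of its context.

\begin{definition}[dictionary]
  A dictionary is an injection $f$ of $\X$ into nonempty strings such
  that no two-sided sequence can be cut into members of $f(\X)$ in two
  different ways.
\end{definition}

The extension $x\mapsto\ldots f(x_0);f(x_1)f(x_2)\ldots$ of a
dictionary is self-avoiding on the whole of $\X^\Z$, with
$L(x)=\abs{f(x_1)}$. If both $g_j$ are of this form, we speak of a
\emph{dictionary translation}. It need not be causal.

\begin{example}[coin and three letters]
  \label{exCoin}
  Let $P_1$ be a fair coin on $\{\mathbf{0},\mathbf{1}\}$. Let $P_2$
  emit $\mathbf{a},\mathbf{b},\mathbf{c}$ independently with
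  probabilities $\frac12,\frac14,\frac14$. The pairs
  \begin{align}
    \mathbf{0}^{2n}\mathbf{1}\leftrightarrow\mathbf{c}^n\mathbf{a},
    \qquad
    \mathbf{0}^{2n+1}\mathbf{1}\leftrightarrow\mathbf{c}^n\mathbf{b},
    \qquad n\ge0,
  \end{align}
  define a causal dictionary translation with mean word lengths $2$
  and $4/3$. The Huffman code
  $\mathbf{0},\mathbf{10},\mathbf{11}$ gives another causal
  translation, with shorter words. It is not a dictionary, since it
  cuts the constant sequence of ones in two ways.
\end{example}

\section{Classification}
\label{secClassification}

We can now state the main result. For $\alpha=1$, the moment
conditions below are a part of the definition of a translation.

\begin{theorem}
  \label{theoMain}
  Let $P_1$ and $P_2$ be sources and let $\alpha$ be admissible. The
  following conditions are equivalent:
  \begin{enumerate}
  \item There is a causal translation with
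    $\E L_1^\alpha+\E L_2^\alpha<\infty$.
  \item There is a causal dictionary translation with i.i.d.\ words
    and $\E L_1^\alpha+\E L_2^\alpha<\infty$.
  \item $\Delta_\alpha<\infty$.
  \end{enumerate}
  These conditions imply $\Gamma_1=\Gamma_2$.
\end{theorem}

No assumption on the entropy is made. By the triangle inequality for
$\Delta_1$, the theorem also shows that causal translatability of
sources is transitive. Clearly (ii) implies (i). We prove that (i)
implies $\Gamma_1=\Gamma_2$ and (iii) in Section \ref{secNecessity},
and that (iii) implies (ii) in Section \ref{secSufficiency}.

\subsection{From a translation to periodic orbits}
\label{secNecessity}

Assume (i). Let $\mathcal{F}$ be the $\sigma$-field of $X_{\le0}$. Put
$Q_j:=g_j(X)_0$ and $Q:=(Q_1,Q_2)$. Choose a value $(a_1,a_2)$ of $Q$
that has positive probability. By Proposition \ref{propSeries}, we may
take $a_1$ and $a_2$ as the base letters.

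\subsubsection{Equality of probabilities}

Sequence $g_j(X)$ has law $P_j(\cdot|B_j)$, and $B_j$ depends only on
the past. Hence, given $\mathcal{F}$, the future of $g_j(X)$ is the
Markov chain $p_j$ started from $Q_j$, and $L_j$ is a stopping time
for it. In particular, the conditional probability of the realized
value of $W_j$ is $p_j(W_j|Q_j)$.

By causality, $\mathcal{F}$ and $W_j$ together generate the
$\sigma$-field of $X_{\le1}$, for either $j$. So $W_1$ and $W_2$
determine each other given $\mathcal{F}$. Consequently,
\begin{align}
  \label{EqualProbability}
  p_1(W_1|Q_1)=p_2(W_2|Q_2)\quad\text{almost surely}.
\end{align}

\subsubsection{Equality of groups}

Call a cut \emph{marked} if the pair of letters just read in the two
texts is $(a_1,a_2)$. Marked cuts recur, and they are determined by
the past of either text. Between two marked cuts, the two texts are
loops, and these loops have the same information by
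(\ref{EqualProbability}).

Let $\chi$ be a character of the discrete group $\R$ that is trivial
on $\Gamma_1$. Write the second text as a two-sided sequence of
i.i.d.\ excursions with informations $\xi^{(i)}$. Let $\phi_i$ be the
value of $\chi$ at the information accumulated between the latest
marked cut and the end of excursion $i$. Then $(\phi_i)$ is
stationary, $\phi_i$ depends on the excursions up to $i$, and
$\phi_i=\phi_{i-1}\chi(\xi^{(i)})$. The last equality holds also at
marked cuts, because the loop just completed has information in
$\Gamma_1$. Therefore
\begin{align}
  \E(\phi_0\,|\,\text{excursions }-n+1,\ldots,0)
  =\E\phi_0\prod_{i=-n+1}^0\chi(\xi^{(i)}).
\end{align}
The left side tends to $\phi_0$ by martingale convergence, whereas the
right side has modulus $\abs{\E\phi_0}$. Since $\abs{\phi_0}=1$,
variable $\phi_0$ is constant. Hence $\chi(\xi^{(0)})=1$ almost
surely, so $\chi$ is trivial on $\Gamma_2$. This proves
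$\Gamma_2\subset\Gamma_1$, and by symmetry
$\Gamma_1=\Gamma_2=:\Gamma$.

\subsubsection{A common factorization}

We remove the dependence between words by resampling the past.
Consider a Markov chain whose states are the values of $Q$ with
positive probability. In state $q$, it draws $(W_1,W_2)$ from
$P_X(\cdot|Q=q)$ and moves to the pair of their last letters. The law
of $Q$ is stationary for this chain. Run it from $(a_1,a_2)$ until the
first return, and let $U_j$ be the concatenation of the strings $W_j$
drawn on the way. Then $U_j$ is a loop of source $j$, and
$\iota_1(U_1)=\iota_2(U_2)$ by (\ref{EqualProbability}).

We have $\E\abs{U_j}^\alpha<\infty$. For $\alpha=1$, the cycle formula
bounds this expectation by $\E L_j/P_X(Q=(a_1,a_2))$. For finite
sources, the number of steps has an exponential tail. Given the
sequence of states, the lengths of the steps have uniformly bounded
moments of order $\alpha$, so Minkowski's inequality applies.

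For a fixed $j$, one step can be generated as follows. Draw a past
from $P_X(\cdot|Q=q)$, run chain $p_j$ from $q_j$ until the next cut,
and compute the new state from the past and the emitted string. The
emitted letters form the Markov chain $p_j$, and no decision uses
later letters. Thus $U_j$ is obtained from a randomized stopping time.
Proposition \ref{propWald} yields series $m_j$ with nonnegative
coefficients such that
\begin{align}
  \label{Common}
  (1-F_1)\,m_1=(1-F_2)\,m_2,
  \qquad 0<\norm{m_j}_\alpha<\infty .
\end{align}

\subsubsection{Division}

Let $\mathcal{A}$ be the commutative Banach algebra of complex series
with exponents in $\Gamma\cap[0,\infty)$ and
$\norm{f}_\alpha<\infty$. It contains $F_j$ and $m_j$. We use two
standard facts about commutative unital Banach algebras
\cite[Chapters 10 and 11]{Rudin91}. First, elements that have no
common zero among the nonzero complex homomorphisms generate the unit
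ideal. Second, an element joined to $1$ by a path of invertible
elements is an exponential.

Let $\zeta$ be a nonzero complex homomorphism of $\mathcal{A}$. Since
$\abs{\zeta(z^\gamma)}^n\le(1+n\gamma)^{\alpha-1}$ for all $n$, we
have $\abs{\zeta(z^\gamma)}\le1$. If $\zeta(F_j)=1$, it follows that
$\zeta(z^\gamma)=1$ on the support of $F_j$. This support generates
$\Gamma$, so $\zeta$ is the evaluation at $z=1$. Thus $1-F_1$ and
$1-F_2$ vanish only at $z=1$, where $m_1$ and $m_2$ are positive.

Hence there are $A,A'\in\mathcal{A}$ with $Am_1+A'(1-F_2)=1$. Put
$R:=Am_2+A'(1-F_1)$. From (\ref{Common}), we obtain
\begin{align}
  R\,(1-F_2)=1-F_1,\qquad R\,m_1=m_2 .
\end{align}
The right sides have no common zero, so $R$ is invertible. Its
constant term is $1$.

The damping
$f\mapsto f^{(\lambda)}:=\sum_\gamma f_\gamma e^{-\lambda\gamma}z^\gamma$
is a unital homomorphism. By dominated convergence, $R^{(\lambda)}$
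with $\lambda\in[0,\infty]$ is a continuous path of invertible
elements from $R$ to $1$. Therefore $R=\exp\tilde D$ for some
$\tilde D\in\mathcal{A}$, whose constant term can be taken to be zero.
As $\lambda\to\infty$, both $\tilde D^{(\lambda)}$ and $D^{(\lambda)}$
tend to zero in $\mathcal{A}$, and both have exponential
$R^{(\lambda)}$. Since $\exp$ is injective near zero, we get
$D=\tilde D\in\mathcal{A}$. By Proposition \ref{propSeries}, this is
(iii).

\subsection{From periodic orbits to a dictionary}
\label{secSufficiency}

Assume (iii).

\subsubsection{Greedy elimination}

For a set $K$ of loops, put
$F_K:=\sum_{w\in K}e^{-\iota(w)}z^{\iota(w)}$. Suppose that $K$ is a
prefix code with $F_K(1)=1$. \emph{Elimination} of $u\in K$ replaces
$K$ with
\begin{align}
  K':=\{u^nw:n\ge0,\ w\in K\setminus\{u\}\}.
\end{align}
This is again a prefix code of total probability one, and
\begin{align}
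  \label{Elimination}
  1-F_{K'}=\frac{1-F_K}{1-e^{-\iota(u)}z^{\iota(u)}} .
\end{align}
Elimination removes $u$ and adds only strings of information larger
than $\iota(u)$.

Start with the two sets of excursions. Go through the possible
informations $\gamma$ of loops in increasing order. At level $\gamma$,
compare the numbers of strings of information $\gamma$ in the two
current codes. In the code that has more, eliminate the surplus
strings one by one. Let $e_j(\gamma)$ be the number of eliminations
made in code $j$ at level $\gamma$.

Later steps do not affect earlier levels. Hence the codes converge to
prefix codes $K_1^\infty$ and $K_2^\infty$, which have equally many
strings of each information. Denote their common series by $G$. By
(\ref{Elimination}),
\begin{align}
  \label{Greedy}
  1-G=(1-F_j)\,m_j,
  \qquad
  m_j:=\prod_\gamma\left(1-e^{-\gamma}z^\gamma\right)^{-e_j(\gamma)} .
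\end{align}
Comparing the exponents by means of (\ref{Product}), we get
$\pi_1-e_1=\pi_2-e_2$. Since $\min(e_1,e_2)=0$, it follows that
\begin{align}
  \label{Surplus}
  e_1=(\pi_1-\pi_2)^+,\qquad e_2=(\pi_2-\pi_1)^+ .
\end{align}
Choose a set $\X$ and bijections $f_j:\X\to K_j^\infty$ such that
$\iota_1(f_1(x))=\iota_2(f_2(x))$ for all $x\in\X$.

\subsubsection{Completeness and moments}

By (\ref{Surplus}) and (iii), we have $\norm{\log m_j}_\alpha<\infty$,
and so $\norm{m_j}_\alpha<\infty$. Evaluating (\ref{Greedy}) at $z=1$
gives $G(1)=1$. Thus the numbers $e^{-\iota_j(f_j(x))}$ form a
probability distribution on $\X$, the same for both $j$. Let $P_X$ be
the corresponding i.i.d.\ measure.

Being a prefix code of total probability one, $K_j^\infty$ defines a
finite stopping time for the excursions. Comparison of (\ref{Wald})
with (\ref{Greedy}) shows that its series $m$ is $m_j$. Hence
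$\E\abs{f_j(X_1)}^\alpha<\infty$ by Proposition \ref{propWald}.

\subsubsection{Unique causal parsing}

Consider the following procedure on a two-sided sequence of letters of
source $j$. First place a cut after each occurrence of the base
letter. Then, for each eliminated string $u$ in turn, delete
simultaneously all cuts that end a current block equal to $u$. By
induction, whether a cut at position $i$ survives a given number of
steps depends only on the letters up to $i$.

Suppose that the sequence has a parsing into members of
$K_j^\infty$. Each member is a concatenation of strings from the code
of any finite stage, so the parsing refines to a parsing at that
stage. By induction on the stage, this refinement is the one produced
by the procedure. Indeed, a parsing into members of $K'$ is recovered
from its refinement into members of $K$ by deleting the cuts after
$u$. Each member of $K_j^\infty$ belongs to the codes of all
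sufficiently late stages. Therefore the cuts of the given parsing are
exactly those that are never deleted.

Thus the parsing is unique, so $f_j$ is a dictionary. Its cuts are
determined by the past. In consequence, the past words and the past
letters determine each other.

\subsubsection{Transport}

Let $g_j$ be the extension of $f_j$. By the strong Markov property,
the future of $g_j(X)$ is the chain $p_j$ started from the base
letter. So the frequencies of all strings in it are almost surely
those of $P_j$. The normalized transport of $P_X$ is ergodic, and the
law of $g_j(X)$ is absolutely continuous with respect to it. By the
ergodic theorem, this transport equals $P_j$. This proves (ii) and
completes the proof of Theorem \ref{theoMain}.

\section{Shortest dictionaries}
\label{secShortest}

For memoryless sources, the greedy algorithm can be started from
single letters, with a cut after every letter. Example \ref{exCoin}
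was obtained in this way, by eliminating $\mathbf{0}$ and then
$\mathbf{c}$. The result is optimal among all dictionaries, causal or
not.

\begin{theorem}
  \label{theoShortest}
  Let $P_1$ and $P_2$ be memoryless sources of finite entropy, and let
  $\pi_j$ count all periodic orbits. A dictionary translation exists
  if and only if $\Delta_1<\infty$. In every dictionary translation,
  the words are i.i.d., both spellings of a word have the probability
  of that word, and
  \begin{align}
    \label{Shortest}
    \E L_1\ge\prod_\gamma
    \left(1-e^{-\gamma}\right)^{-(\pi_1(\gamma)-\pi_2(\gamma))^+},
  \end{align}
  with the symmetric bound for $\E L_2$. The greedy dictionaries
  attain both bounds. If the sources are finite and
  $\E L_1^\alpha<\infty$ for some $\alpha\ge1$, then
  $\Delta_\alpha<\infty$.
\end{theorem}
\begin{proof}
  If $\Delta_1<\infty$, the greedy dictionaries have $\E L_j=m_j(1)$.
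  By (\ref{Greedy}) and (\ref{Surplus}), these are the stated
  products.

  Now take any dictionary translation and discard the words of
  probability zero. Let $h_j$ and $h_X$ be the entropy rates. A
  dictionary is uniquely decodable, so $\sum_xp_j(f_j(x))\le1$ by the
  Kraft--McMillan inequality \cite{BPR10}. Formula (\ref{Transport})
  gives $\E\iota_j(f_j(X_1))=h_j\E L_j$, and Abramov's formula
  \cite{Abramov59} gives $h_X=h_j\E L_j$. Hence
  \begin{align}
    h_X\le H(X_1)\le\E\iota_j(f_j(X_1))=h_X<\infty .
  \end{align}
  Equality in the first place means that the words are independent.
  Equality in the second means that $P_X(X_1=x)=p_j(f_j(x))$.

  Let $\pi_X$ count the periodic orbits of the word source. By
  uniqueness of parsing, a primitive cyclic word spells a primitive
  cyclic string, and distinct cyclic words spell distinct cyclic
  strings. Information is preserved, so $\pi_X\le\pi_j$. Put
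  $J:=\iota_j(f_j(X_1))$. By (\ref{Product}),
  \begin{align}
    1-\E z^J=(1-F_j)\,m_j,
    \qquad
    m_j:=\prod_\gamma\left(1-e^{-\gamma}z^\gamma\right)^{
    -(\pi_j(\gamma)-\pi_X(\gamma))}.
  \end{align}
  Set $z=e^{-\lambda}$, divide by $\lambda$, and invert the Laplace
  transforms. For almost all $t>0$, we obtain
  \begin{align}
    \label{Tails}
    P_X(J>t)=\sum_{\gamma\le t}m_{j,\gamma}\,P_j(\xi_j>t-\gamma).
  \end{align}
  Integration yields $h_X=h_jm_j(1)$, that is, $\E L_j=m_j(1)$. Since
  $\pi_X\le\min(\pi_1,\pi_2)$, this implies (\ref{Shortest}) and
  $\Delta_1<\infty$.

  Finally, multiplying (\ref{Tails}) by $t^{\alpha-1}$ and
  integrating, we get
  \begin{align}
    \frac{\E J^\alpha}{\alpha}
    \ge h_j\sum_{\gamma>0}\gamma^{\alpha-1}m_{j,\gamma}
    \ge h_j\sum_{\gamma>0}\gamma^{\alpha-1}e^{-\gamma}
    (\pi_j(\gamma)-\pi_X(\gamma)).
  \end{align}
  For finite sources, $\E J^\alpha<\infty$ follows from
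  $\E L_1^\alpha<\infty$ by (\ref{Comparable}). Adding the bounds for
  $j=1,2$ proves the last claim.
\end{proof}

\section{Finite alphabets}
\label{secFinite}

For a finite source, group $\Gamma$ is finitely generated. Choose its
basis $\beta=(\beta_1,\ldots,\beta_d)$, and let $\bar\gamma\in\Z^d$ be
the coordinate vector of $\gamma\in\Gamma$, so that
$\gamma=\ip{\beta}{\bar\gamma}$. Put
\begin{align}
  \Phi(\lambda,v):=\E\exp\left(-\lambda\xi-\ip{v}{\bar\xi}\right).
\end{align}
A loop splits into simple cycles, so $\abs{\bar\xi}\le c\,\xi$. Hence
$\Phi$ is analytic near the origin and near all points
$(\lambda,i\theta)$ with $\lambda\ge0$ and $\theta\in\R^d$.

\begin{definition}[order of contact]
  Let $\psi$ be the analytic function near $0\in\R^d$ such that
  $\psi(0)=0$ and $\Phi(\psi(v),v)=1$. For two finite sources with the
  same group and the same basis, their order of contact
  $k\in\{1,2,\ldots,\infty\}$ is the order of vanishing of
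  $\psi_1-\psi_2$ at zero.
\end{definition}

The equation $\Phi(\lambda,v)=1$ says that the correspondingly tilted
transition matrix has spectral radius one. So $\psi$ does not depend
on the base letter, and for a memoryless source it can be computed
from single letters. It is a multivariate relative of the beta
function of \cite{Tuncel81}. We have $\psi(v+t\beta)=\psi(v)-t$ and
\begin{gather}
  \psi(v)=-\ip{v}{\mu}+\tfrac12\ip{v}{\Sigma v}+O(\abs{v}^3),
  \\
  \mu:=\frac{\E\bar\xi}{\E\xi},
  \qquad
  \Sigma:=\frac{\E(\bar\xi-\xi\mu)(\bar\xi-\xi\mu)^{\top}}{\E\xi}.
\end{gather}
Since $\ip{\beta}{\mu}=1$, we have $\R^d=\R\beta\oplus\mu^\perp$.
Matrix $\Sigma$ is positive definite on $\mu^\perp$, because the
values of $\bar\xi$ span $\R^d$.

\begin{theorem}
  \label{theoFinite}
  Let $P_1$ and $P_2$ be finite sources.
  \begin{enumerate}
  \item A causal translation exists if and only if
    $\Gamma_1=\Gamma_2$, $\mu_1=\mu_2$, and $\Sigma_1=\Sigma_2$.
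  \item For $\alpha\ge1$, a causal translation with
    $\E L_1^\alpha+\E L_2^\alpha<\infty$ exists if and only if
    $\Gamma_1=\Gamma_2$ and $\alpha<k/2$.
  \end{enumerate}
\end{theorem}

The greedy dictionaries do not depend on $\alpha$, so they have all
the moments allowed by (ii) at once. For rational transition
probabilities, condition (i) can be checked by a finite computation.
The groups are found by factoring into primes. The other two
equalities say that, for some $\kappa>0$, we have
$\E\bar\xi_1=\kappa\,\E\bar\xi_2$ and
$\E\ip{v}{\bar\xi_1}^2=\kappa\,\E\ip{v}{\bar\xi_2}^2$ for all $v$
orthogonal to $\E\bar\xi_1$. These moments are rational.

\begin{example}[cyclic groups]
  If $d=1$, then $\psi(v)=-v/\beta_1$, so only the group matters. A
  fair coin is therefore causally translatable into the memoryless
  source $(\frac12,\frac18,\frac18,\frac18,\frac18)$, but not into
  $(\frac14,\frac14,\frac14,\frac14)$. Yet the last two sources are
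  isomorphic by Meshalkin's code \cite{Meshalkin59}.
\end{example}

\subsection{Proof of Theorem \ref{theoFinite}}

Claim (i) is the case $\alpha=1$ of claim (ii). By Theorem
\ref{theoMain} and Proposition \ref{propSeries}, we may assume that
$\Gamma_1=\Gamma_2$, and it remains to prove that
$\norm{D}_\alpha<\infty$ if and only if $\alpha<k/2$.

For $\lambda>0$ and $\theta$ in the torus $\R^d/2\pi\Z^d$, put
\begin{align}
  \hat D(\lambda,\theta)
  :=\sum_\gamma D_\gamma e^{-\lambda\gamma-i\ip{\theta}{\bar\gamma}}
  =\log\frac{1-\Phi_1(\lambda,i\theta)}{1-\Phi_2(\lambda,i\theta)} .
\end{align}
For $\lambda\ge0$, equality $\Phi_j(\lambda,i\theta)=1$ holds only at
the origin, since the values of $\bar\xi_j$ generate $\Z^d$. Hence
each derivative $\partial_\lambda^r\hat D$ is bounded for
$\lambda\le1$ outside any neighborhood of the origin. Near the origin,
\begin{align}
  \label{Local}
  1-\Phi_j(\lambda,v)=(\lambda-\psi_j(v))\,\omega_j(\lambda,v),
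\end{align}
where $\omega_j$ is analytic and $\omega_j(0,0)=\E\xi_j>0$. Write
$\rho_j:=\lambda-\psi_j(i\theta)$. For $r\ge1$, differentiation gives
\begin{align}
  \label{Derivative}
  \partial_\lambda^r\hat D
  =\pm(r-1)!\,\big(\psi_1(i\theta)-\psi_2(i\theta)\big)
  \sum_{l=1}^r\rho_1^{-l}\rho_2^{\,l-r-1}+O(1).
\end{align}

\subsubsection{Divergence}

If $k=1$, choose $v$ orthogonal to $\mu_1$ but not to $\mu_2$. For
$\theta=\sqrt\lambda\,v$ and $\lambda\to0$, we have
$\rho_1=O(\lambda)$ and $\abs{\rho_2}\asymp\sqrt\lambda$. So $\hat D$
is unbounded and $\norm{D}_1=\infty$.

Let $2\le k<\infty$ and $\mu:=\mu_1=\mu_2$. Difference $\psi_1-\psi_2$
is constant along $\beta$, so its leading homogeneous term is nonzero
at some $v\in\mu^\perp$. For $\theta=\sqrt\lambda\,v$, each $\rho_j$
is asymptotic to a positive multiple of $\lambda$. Thus
(\ref{Derivative}) yields
$\abs{\partial_\lambda^k\hat D}\asymp\lambda^{k/2}\lambda^{-k-1}$. On
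the other hand, if $\norm{D}_{k/2}<\infty$, then dominated convergence
gives
\begin{align}
  \lambda^{k/2+1}\abs{\partial_\lambda^k\hat D}
  \le\sum_\gamma\abs{D_\gamma}\gamma^{k/2-1}
  (\lambda\gamma)^{k/2+1}e^{-\lambda\gamma}\to0 .
\end{align}
This is a contradiction, so $\norm{D}_\alpha=\infty$ for all
$\alpha\ge k/2$.

\subsubsection{Convergence}

Suppose that $\psi_1-\psi_2=O(\abs{v}^k)$ for an integer $k\ge3$. When
the order of contact is infinite, we take $k$ arbitrarily large. Write
a small $\theta$ as $t\beta+v$ with $v\in\mu^\perp$, and put
$\delta:=\lambda+\abs{t}+\abs{v}^2$. Then
\begin{align}
  \rho_j=\lambda+it+\tfrac12\ip{v}{\Sigma v}+O(\abs{v}^3),
\end{align}
so $\abs{\rho_j}\ge c\delta$. Also
$\abs{\psi_1(i\theta)-\psi_2(i\theta)}\le C\abs{v}^k$. Fix a large
$r$. By (\ref{Derivative}), we have
$\abs{\partial_\lambda^r\hat D}\le C\delta^{k/2-r-1}$ near the origin.
Parseval's identity and a rescaling of $t$ by $\lambda$ and of $v$ by
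$\sqrt\lambda$ give, for small $\lambda$,
\begin{align}
  \sum_\gamma\abs{D_\gamma}^2\gamma^{2r}e^{-2\lambda\gamma}
  \le C+C\int\delta^{k-2r-2}\,dt\,dv
  \le C\lambda^{k-2r-1+(d-1)/2}.
\end{align}
Taking $\lambda=1/N$, we obtain
\begin{align}
  \label{Squares}
  \sum_{N\le\gamma<2N}\abs{D_\gamma}^2\le CN^{1-k-(d-1)/2}.
\end{align}

Fix $\epsilon>0$. The number of $\gamma\in\Gamma\cap[N,2N)$ such that
$\abs{\bar\gamma-\gamma\mu}\le N^{1/2+\epsilon}$ is
$O(N^{1+(d-1)(1/2+\epsilon)})$. By (\ref{Squares}) and the
Cauchy--Schwarz inequality, the sum of $\abs{D_\gamma}$ over them is
$O(N^{1-k/2+d\epsilon})$.

For the remaining $\gamma\in[N,2N)$, we use
$\abs{D_\gamma}\le\ell_{1,\gamma}+\ell_{2,\gamma}$, where
$\ell_j:=-\log(1-F_j)$ has nonnegative coefficients. Let
$v\in\mu^\perp$ be real with $\abs{v}=N^{-1/2}$. Then
$\psi_j(v)\le C_0/N$ for a constant $C_0$. With $\lambda=(C_0+1)/N$,
formula (\ref{Local}) gives
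\begin{align}
  \label{Chernoff}
  \sum_\gamma\ell_{j,\gamma}
  e^{-\lambda\gamma-\ip{v}{\bar\gamma-\gamma\mu}}
  =-\log(1-\Phi_j(\lambda,v))\le C\log N .
\end{align}
Vector $\bar\gamma-\gamma\mu$ lies in $\beta^\perp$, and the scalar
product pairs $\beta^\perp$ with $\mu^\perp$ nondegenerately. Let $v$
run over the two orientations of each vector in a basis of
$\mu^\perp$. For each remaining $\gamma$, one of these $v$ satisfies
$-\ip{v}{\bar\gamma-\gamma\mu}\ge cN^\epsilon$. So by
(\ref{Chernoff}), the remaining terms contribute
$O(e^{-cN^\epsilon}\log N)$.

Altogether,
$\sum_{N\le\gamma<2N}\abs{D_\gamma}=O(N^{1-k/2+d\epsilon})$. Summing
over dyadic $N$ with a small $\epsilon$, we get
$\norm{D}_\alpha<\infty$ for every $\alpha<k/2$. This completes the
proof.

\section{Separators}
\label{secSeparators}

We return to the suspicion of \cite{Debowski24} that self-avoiding
codes need synchronizing signals. We use a weak notion of such a
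signal, which covers every finite string that certifies a word
boundary.

\begin{definition}[separator]
  A separator of code $g_j$ in a translation is a string of positive
  probability under $P_j$ such that, almost surely, each of its
  occurrences covers a cut.
\end{definition}

Uniquely parsable codes without a synchronizing word are known to
exist \cite{BPR21}. The next result says that for some pairs of
sources they cannot be avoided.

\begin{theorem}
  \label{theoSeparators}
  Consider a causal translation between finite sources, or a
  dictionary translation between finite memoryless sources. If at
  least one of the two codes has a separator, then $k=\infty$. On the
  other hand, every integer $k\ge2$ is the order of contact of two
  finite memoryless sources with the same group. For $k\ge3$, these
  sources have a causal dictionary translation, but no causal
  translation and no dictionary translation between them has a
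  separator.
\end{theorem}
\begin{proof}
  Let $w$ be a separator of $g_1$. Then
  \begin{align}
    P_X(L_1>n)\le\E L_1\cdot P_1(w\text{ does not occur in }Y_1\ldots Y_n),
  \end{align}
  which decays exponentially. So $L_1$ has all moments. In the causal
  case, so does $L_2$, by (\ref{EqualProbability}) and
  (\ref{Comparable}). Theorem \ref{theoMain} or Theorem
  \ref{theoShortest} now gives $\Delta_\alpha<\infty$ for all
  $\alpha$. Hence $k=\infty$ by Theorems \ref{theoMain} and
  \ref{theoFinite}.

  For the examples, consider the polynomials
  \begin{align}
    \Pi_1(x,y):=x+y+xy,
    \qquad
    \Pi_2(x,y):=\Pi_1(x,y)^{2k}+x^ky^k(2x-1)^k .
  \end{align}
  The coefficient of $x^{k+l}y^k$ in $\Pi_2$ is
  $\binom{k}{l}\left[\binom{2k}{k}+(-1)^{k-l}2^l\right]\ge0$. The
  other coefficients are those of $\Pi_1^{2k}$. Both polynomials equal
  $1$ at $(\frac12,\frac13)$. Let source $j$ have as many letters of
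  probability $2^{-n}3^{-l}$ as the coefficient of $x^ny^l$ in
  $\Pi_j$. In particular, $P_1$ has probabilities
  $(\frac12,\frac13,\frac16)$. Both groups are $\Z\log2+\Z\log3$,
  since $\Pi_2$ contains the monomials $x^{2k}$, $x^{2k-1}y$, and
  $x^{2k}y$.

  We have $\Phi_j(\lambda,v)=\Pi_j(x,y)$ for
  $x=2^{-1-\lambda}e^{-v_1}$ and $y=3^{-1-\lambda}e^{-v_2}$. Near
  $(\frac12,\frac13)$, variable $x$ is a local coordinate on the curve
  $\Pi_1=1$, and on this curve $\Pi_2-1=x^ky^k(2x-1)^k$ vanishes to
  order exactly $k$. By (\ref{Local}), the order of contact is $k$.
  The last claim follows from the first one and Theorems
  \ref{theoMain} and \ref{theoFinite}.
\end{proof}

For $k=2$, the two sources above share $\Gamma$ and $\mu$ but have no
causal translation. For $k=3$, they have one, and in every causal
translation the word length has an infinite moment of order $3/2$.
Thus a heavy tail of the word length can be forced by two memoryless
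sources over finite alphabets.

\section{Open problems}
\label{secProblems}

Our proof of necessity resamples the past given the last letter, which
uses the Markov property. It is natural to ask whether a criterion
like (\ref{Criterion}) holds for chains of infinite order with
continuous transition probabilities, where periodic orbits still have
well defined weights. For models of natural language with long memory,
even the right invariants are unclear.

Two questions remain within the Markov setting. First, Example
\ref{exCoin} shows that causal translations can have shorter words
than dictionaries. We do not know the infimum of the mean word length
over all causal translations. Second, real scripts sometimes need a
little lookahead to locate the end of a word. Causal codes separate
finite sources into many classes and unrestricted codes into one. It
would be interesting to know how much lookahead is needed before the
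invariants $\Gamma$, $\mu$, and $\Sigma$ are lost.

\begin{thebibliography}{99}

\bibitem{Debowski24}
{\L}.~D\k{e}bowski, ``From letters to words and back: Invertible coding
of stationary measures,'' 2024, arXiv:2409.13600.

\bibitem{Kakutani43}
S.~Kakutani, ``Induced measure preserving transformations,''
\emph{Proc.\ Imp.\ Acad.\ Tokyo}, vol.~19, pp.~635--641, 1943.

\bibitem{ORW82}
D.~S. Ornstein, D.~J. Rudolph, and B.~Weiss, ``Equivalence of measure
preserving transformations,'' \emph{Mem.\ Amer.\ Math.\ Soc.},
vol.~37, no.~262, 1982.

\bibitem{AMT97}
J.~Ashley, B.~Marcus, and S.~Tuncel, ``The classification of one-sided
Markov chains,'' \emph{Ergodic Theory Dynam.\ Systems}, vol.~17,
pp.~269--295, 1997.

\bibitem{FellgettParry75}
R.~Fellgett and W.~Parry, ``Endomorphisms of a Lebesgue space II,''
\emph{Bull.\ London Math.\ Soc.}, vol.~7, pp.~151--158, 1975.

\bibitem{Tuncel81}
S.~Tuncel, ``Conditional pressure and coding,'' \emph{Israel J.\
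  Math.}, vol.~39, pp.~101--112, 1981.

\bibitem{Krieger83}
W.~Krieger, ``On the finitary isomorphisms of Markov shifts that have
finite expected coding time,'' \emph{Z.\ Wahrsch.\ Verw.\ Gebiete},
vol.~65, pp.~323--328, 1983.

\bibitem{ParrySchmidt84}
W.~Parry and K.~Schmidt, ``Natural coefficients and invariants for
Markov-shifts,'' \emph{Invent.\ Math.}, vol.~76, pp.~15--32, 1984.

\bibitem{Schmidt84}
K.~Schmidt, ``Invariants for finitary isomorphisms with finite expected
code lengths,'' \emph{Invent.\ Math.}, vol.~76, pp.~33--40, 1984.

\bibitem{HarveyPeres11}
N.~Harvey and Y.~Peres, ``An invariant of finitary codes with finite
expected square root coding length,'' \emph{Ergodic Theory Dynam.\
  Systems}, vol.~31, pp.~77--90, 2011.

\bibitem{BPR10}
J.~Berstel, D.~Perrin, and C.~Reutenauer, \emph{Codes and Automata}.
Cambridge University Press, 2010.

\bibitem{BBG06}
M.~Boyle, J.~Buzzi, and R.~G\'omez, ``Almost isomorphism for countable
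state Markov shifts,'' \emph{J.\ Reine Angew.\ Math.}, vol.~592,
pp.~23--47, 2006.

\bibitem{EFP49}
P.~Erd\H{o}s, W.~Feller, and H.~Pollard, ``A property of power series
with positive coefficients,'' \emph{Bull.\ Amer.\ Math.\ Soc.},
vol.~55, pp.~201--204, 1949.

\bibitem{Rudin91}
W.~Rudin, \emph{Functional Analysis}, 2nd~ed. McGraw-Hill, 1991.

\bibitem{Abramov59}
L.~M. Abramov, ``The entropy of a derived automorphism,'' \emph{Dokl.\
  Akad.\ Nauk SSSR}, vol.~128, pp.~647--650, 1959.

\bibitem{Meshalkin59}
L.~D. Meshalkin, ``A case of isomorphism of Bernoulli schemes,''
\emph{Dokl.\ Akad.\ Nauk SSSR}, vol.~128, pp.~41--44, 1959.

\bibitem{BPR21}
M.-P. B\'eal, D.~Perrin, and A.~Restivo, ``Unambiguously coded
shifts,'' 2021, arXiv:2103.01012.

\end{thebibliography}

\end{document}
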